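# ON THE LIMITS OF ADAPTIVE SAMPLING IN STOCHASTIC RECURSIONS: DIMENSION FOUR IS CRITICAL FOR NOISE WITH A BOUNDED DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic recursion for root finding or optimization moves by a multiple of a sample mean, and a sequential sampling rule chooses each sample size as a stopping time. We determine the best that such rules can do in $\mathbb R^d$ when the recursion is contractive and the noise has uniformly bounded density and third moment. Over all rules, including those that know the root, the least expected effort needed to reach accuracy $\varepsilon$ has order $\varepsilon^{-2/3}$, $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ and $\varepsilon^{-3/2}$ for $d=1,2,3$. For $d\ge4$ it has the canonical order $\varepsilon^{-2}$. The same threshold governs rules that use only the data. Under local smoothness, such a rule can give the current iterate the optimal expansion of a Polyak–Ruppert average if and only if $d\le3$. Finally, for $d\ge4$ and Gaussian noise, the relative-width rule that Pasupathy and Schmeiser conjectured to be efficient is never efficient. A nondecreasing minimum sample size can repair it only by growing at least geometrically.

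## 1 INTRODUCTION AND MOTIVATION

The stochastic root-finding problem asks for the zero $\theta^*$ of a function $h:\mathbb R^d\to\mathbb R^d$ that is observed only through a noisy simulation. In simulation optimization, $h$ is the gradient of the objective. A basic method for both problems is the sampling-controlled stochastic recursion

$$\theta_{k+1}=\theta_k-\frac1\beta\,\tilde h_{M_k}(\theta_k),\qquad k=1,2,\ldots,\tag{SCSR}$$

where $\tilde h_m(\theta)$ is the mean of $m$ observations at $\theta$. The step $1/\beta$ is fixed, so the sample sizes $M_k$ are the only control. When they are chosen in advance, the error after $t$ observations cannot decay faster than the Monte Carlo canonical rate $t^{-1/2}$. Geometric schedules attain this rate if their growth factor suits the problem (Pasupathy et al. 2018).

To remove that tuning, Hashemi, Ghosh, and Pasupathy (2014) let $M_k$ be a stopping time. They study sampling until the estimated standard error $\hat\sigma_m/\sqrt m$ falls below either a prescribed sequence or a multiple of the true value $\|h(\theta_k)\|$. Two questions remain open in their paper.

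*Is the canonical rate still the limit when sample sizes are stopping times?* They anticipate that it is, and they build this assumption into their definition of efficiency.

*Is the implementable version of their rule efficient?* This version has the relative-width form

$$M_k=\inf\Big\{m>\gamma_k:\ a_{k,m}\frac{\hat\sigma_m(\theta_k)}{\sqrt m}<\|\tilde h_m(\theta_k)\|\Big\},\tag{1}$$

where $\hat\sigma_m^2$ is the trace of the sample covariance matrix. They report the conjecture of Pasupathy and Schmeiser (2010) that (1) is consistent and efficient with $a_{k,m}=a_m$ and no growing floor $\gamma_k$. They expect the same with a constant multiplier and $\sum_k1/\gamma_k<\infty$. (Their display (21) uses the previous sample size on the right, whereas the accompanying discussion uses the current one. We treat the current one.)

Other analyses of adaptive sampling assume a test involving the true gradient (Byrd et al. 2012; Bollapragada, Byrd, and Nocedal 2018), impose a growing floor (Shashaani, Hashemi, and Pasupathy 2018), or fix each sample size before the sample is drawn (Jastrzębski 2026). Shin, Ramdas, and Rinaldo (2019) bound how much stopping can harm a sample mean, while the first question asks how much it can help. In one dimension, Frazier, Henderson, and Waeber (2019) show that tests of power one keep probabilistic bisection from the canonical rate. Yu, Banerjee, and Ritov (2025) combine sequential tests with a different update. To our knowledge, none of these works answers the two questions.

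**Remark 1** Information inequalities (Wolfowitz 1947; Duchi and Ruan 2021) do not settle the first question. They concern unbiased estimators, or the worst case over nearby problems. They give no bound at a fixed problem for a rule that may consult $h$, as the idealized rule of Hashemi, Ghosh, and Pasupathy (2014) does.

### 1.1 Contributions

We assume throughout that the noiseless recursion contracts towards $\theta^*$ and that the noise has uniformly bounded density and third moment. Put $\ell=\log(e+1/\varepsilon)$ and define $W$ and $n$ as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| effort $W(\varepsilon)$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-1}\ell^{1/2}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |
| sample size $n(\varepsilon)$ | $\lceil\varepsilon^{-2/3}\rceil$ | $\lceil\varepsilon^{-1}\ell^{-1/2}\rceil$ | $\lceil\varepsilon^{-1}\rceil$ | $\lceil\varepsilon^{-2}\rceil$ |

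(1) Over all sampling rules, including those that know $\theta^*$, the least expected effort needed to produce an $\varepsilon$-accurate iterate has order $W(\varepsilon)$ (Theorem 1). For this criterion the anticipated lower bound holds exactly when $d\ge4$.

(2) The threshold persists for rules that know nothing about the problem (Theorem 2). Suppose that $h$ is smooth and the noise covariance is continuous at the root. For $d\le3$, one data-driven rule gives the current iterate the same first-order expansion as a Polyak–Ruppert average. For $d\ge4$, no rule does. If the noise also has sharp symmetric edges, as uniform noise does, data-driven rules beat the canonical rate when $d\le3$.

(3) For $d\ge4$, every efficient rule must spend most of its effort on samples of size comparable to $\|h(\theta_k)\|^{-2}$ (Theorem 3). The relative-width principle is therefore necessary. Under Gaussian noise, however, its plug-in form (1) with nondecreasing parameters can be efficient only if the floor already grows geometrically. In particular, the Pasupathy–Schmeiser conjecture is false.

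The following calculation, made rigorous below, explains the number four. To place an iterate within $\varepsilon$ of a target using about $n$ observations, the partial sums of the noise must enter a ball of radius about $n\varepsilon$. For $d\ge3$ and $\varepsilon^{-1}\le n\le\varepsilon^{-2}$, this has probability at best of order $(\varepsilon\sqrt n)^{d-2}$. The success rate per observation is then $n^{d/2-2}\varepsilon^{d-2}$. Many short attempts beat one long attempt precisely when $d<4$.

## 2 NOTATION AND BASICS

The letters $C$ and $c$ denote positive constants that may change between occurrences. They do not depend on tolerances, sample sizes or time indices. The initial point $\theta_1$ is deterministic.

**Assumption 2.1** There are $l_0,l_1>0$ such that $(\theta-\theta^*)^Th(\theta)\ge l_0\|\theta-\theta^*\|^2$ and $\|h(\theta)\|\le l_1\|\theta-\theta^*\|$ for all $\theta$. Moreover, $\beta>l_1^2/(2l_0)$.

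Expanding the square gives

$$\|\theta-h(\theta)/\beta-\theta^*\|\le\rho\|\theta-\theta^*\|,\qquad \rho^2=1-2l_0/\beta+l_1^2/\beta^2<1.\tag{2}$$

**Assumption 2.2** An observation at $\theta$ is $h(\theta)+\xi$, where the law of $\xi$ may depend on $\theta$. For a constant $K$ and all $\theta$, we have $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^3\le K$, and $\xi$ has a density bounded by $K$.

Write $\Sigma(\theta)$ for the covariance of $\xi$, and put $\sigma^2=\sup_\theta\operatorname{tr}\Sigma(\theta)$. The next assumption is needed only for Theorem 2.

**Assumption 2.3** As $\theta\to\theta^*$, we have $h(\theta)=H(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$ for a matrix $H$, and $\Sigma(\theta)\to\Sigma:=\Sigma(\theta^*)$.

The matrix $H$ is invertible by Assumption 2.1.

**Definition 1** *(Sampling rule.)* Let $\mathscr F_k$ contain everything observed before iteration $k$, together with an independent random number. Given $\mathscr F_k$, the observations $Y_1,Y_2,\ldots$ at $\theta_k$ are i.i.d. A sampling rule specifies for each $k$ an a.s. finite stopping time $M_k\ge1$ of the filtration $\mathscr F_k\vee\sigma(Y_1,\ldots,Y_m)$. It may depend on $h$, $\theta^*$ and the noise laws. It is *data-driven* if it uses only $d$, $\beta$, $\theta_1$, the observations and the random numbers.

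Let $\Gamma_k=M_1+\cdots+M_k$ and $\Gamma_0=0$. For integers $t$ with $\Gamma_{k-1}\le t<\Gamma_k$, set $\theta(t)=\theta_k$ and $M(t)=M_k$. Thus $\theta(t)$ is the iterate in hand after $t$ observations. Define

$$N(t,\varepsilon)=\#\{k\ge1:\Gamma_k\le t,\ \|\theta_{k+1}-\theta^*\|\le\varepsilon\},\qquad T_\varepsilon=\inf\{t:N(t,\varepsilon)\ge1\}.$$

Let $\Xi_t$ be the sum of the first $t$ noise terms in the order drawn. This process is a martingale.

**Definition 2** *(Efficiency.)* A rule is *efficient* if $\theta(t)-\theta^*=O_p(t^{-1/2})$. It is *first-order optimal* if

$$\theta(t)-\theta^*=-H^{-1}\Xi_t/t+o_p(t^{-1/2}).\tag{3}$$

Expansion (3) is that of averaged stochastic approximation (Polyak and Juditsky 1992). It implies $\theta(t)\to\theta^*$ in probability. Under Assumptions 2.2 and 2.3, the martingale functional central limit theorem then shows that $t^{-1/2}\Xi_{\lfloor t\,\cdot\rfloor}$ converges to a Brownian motion $B$ with covariance $\Sigma$. In particular, $\sqrt t(\theta(t)-\theta^*)$ is asymptotically normal with the Cramér–Rao covariance $H^{-1}\Sigma H^{-T}$.

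Write $\zeta_k=\tilde h_{M_k}(\theta_k)-h(\theta_k)$. By (2), $\|\theta_{k+1}-\theta^*\|\le\rho\|\theta_k-\theta^*\|+\|\zeta_k\|/\beta$. Hence

$$\sum_k\mathbb E\|\zeta_k\|^2<\infty\quad\Longrightarrow\quad\theta_k\to\theta^*\text{ a.s. and }\ \mathbb E\sup_k\|\theta_k-\theta^*\|^2<\infty.\tag{4}$$

We use the following local limit theorem (Bobkov and Götze 2024, Theorem 1.1). Let $X_i$ be i.i.d. in $\mathbb R^d$ with mean zero, identity covariance and density at most $K'$. Then the density of $j^{-1/2}\sum_{i\le j}X_i$ is uniformly within $C^dK'^2\,\mathbb E\|X_1\|^3/\sqrt j$ of the standard normal density, where $C$ is absolute.

The ellipsoid $\{x:x^T\Sigma(\theta)^{-1}x\le2d\}$ carries at least half the mass of $\xi$, so the density bound gives $\det\Sigma(\theta)\ge c$. Since the trace is bounded, all eigenvalues lie in $[c,C]$. The theorem therefore applies to $\Sigma(\theta)^{-1/2}\xi$ uniformly in $\theta$.

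Let $S_j=\xi_1+\cdots+\xi_j$ be the noise sum at a fixed $\theta$, and let $f_j$ be its density. For each $A>0$ we obtain, uniformly in $\theta$,

$$f_j\le Cj^{-d/2}\quad(j\ge1),\qquad f_j(x)\ge c_Aj^{-d/2}\quad(j\ge j_A,\ \|x\|\le A\sqrt j).\tag{5}$$

For $j\ge2$, split $S_j$ into two nearly equal blocks. If they sum to $x$, one of them has norm at least $\|x\|/2$. Applying Chebyshev's inequality to that block and (5) to the other gives

$$f_j(x)\le\frac{Cj^{-d/2}}{1+\|x\|^2/j},\qquad j\ge2.\tag{6}$$

## 3 MAIN RESULTS

The first theorem identifies the optimal order of effort in every dimension.

**Theorem 1** Let Assumptions 2.1 and 2.2 hold.

(i) There is a constant $C_*$, depending only on $d$, $\beta$ and $K$, such that every sampling rule satisfies

$$\mathbb EN(t,\varepsilon)\le C_*\,t/W(\varepsilon)\qquad\text{for all }t\ge1,\ \varepsilon>0.\tag{7}$$

Consequently $\mathbb ET_\varepsilon\ge W(\varepsilon)/(4C_*)$, and

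$$\mathbb P(\|\theta(t)-\theta^*\|\le\varepsilon)\le C_*\,t/W(\varepsilon)+\mathbb P(M_1>t).\tag{8}$$

(ii) There is a sampling rule, which uses $\theta^*$, such that $\theta_k\to\theta^*$ a.s. and $\mathbb ET_\varepsilon=O(W(\varepsilon))$ as $\varepsilon\to0$.

The proof rests on two lemmas. Both use the classical method of estimating hitting probabilities through numbers of visits; see Lawler and Limic (2010).

**Lemma 3.1** Under Assumption 2.2, for every stopping time $\tau\ge1$ of $(S_m)$, every $x\in\mathbb R^d$ and every $\varepsilon>0$,

$$\mathbb P\big(\|S_m/m-x\|\le\varepsilon\text{ for some }1\le m\le\tau\big)\le C\,\mathbb E\tau/W(\varepsilon),$$

where $C$ depends only on $d$ and $K$.

*Proof.* Since $\mathbb E\tau\ge1$, we may assume that $\varepsilon$ is small. Fix an integer $n\ge1$ and a point $y\in\mathbb R^d$. Set

$$Z_j=y+S_j-jx,\qquad R=4n\varepsilon,\qquad q=\mathbb P(\|Z_j\|\le R\text{ for some }n<j\le3n).$$

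We show that, uniformly in $n$, $x$ and $y$,

$$q/n\le C/W(\varepsilon).\tag{9}$$

Let $G(r)=\sum_{j=n+1}^{4n}\mathbb P(\|Z_j\|\le r)$. By (6),

$$G(r)\le Cr^dn^{-d/2}\sup_w\sum_{j=n+1}^{4n}\frac1{1+\|w+jx\|^2/(4n)}\le Cr^dn^{-d/2}\min\Big\{n,\,1+\frac{\sqrt n}{\|x\|}\Big\}.\tag{10}$$

The last step projects onto the direction of $x$ and compares the sum with an integral. Since $q\le\min\{1,G(R)\}$,

$$q/n\le C\min\{n^{-1},\,n^{d/2}\varepsilon^d\}.\tag{11}$$

*Case $d=1$.* Splitting at $n=\varepsilon^{-2/3}$ in (11) gives (9).

*Case $d\ge3$.* If $R>\sqrt n$, then $q/n\le1/n<16\varepsilon^2$, which suffices. Otherwise put $L=\min\{R^2/(2\sigma^2),\,R/\|x\|,\,n\}$. Let $j$ be the first time in $(n,3n]$ with $\|Z_j\|\le R$. For each integer $0\le i\le L$, Chebyshev's inequality gives $\|Z_{j+i}\|\le3R$ with conditional probability at least $1/2$. Thus $G(3R)\ge q\max\{1,L\}/2$. Considering the three possible values of $L$, we find

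$$\frac{\min\{n,1+\sqrt n/\|x\|\}}{\max\{1,L\}}\le C\Big(\frac n{R^2}+1+\frac{\sqrt n}R\Big)\le\frac{Cn}{R^2}.$$

Together with (10), this yields

$$q/n\le Cn^{d/2-2}\varepsilon^{d-2}.\tag{12}$$

For $d\ge4$ the right side is at most $C\varepsilon^2$, because $n\le\varepsilon^{-2}$. For $d=3$, use (11) when $n\le1/\varepsilon$ and (12) otherwise. Both give $C\varepsilon^{3/2}$.

*Case $d=2$.* Bound (11) gives (9) unless $\varepsilon^{-1}\ell^{-1/2}\le n\le\varepsilon^{-1}\ell^{1/2}$. In this range $R\le4\sqrt\ell$ and $\log n\ge c\ell$, and it suffices to prove $q\le C/\ell$.

If $\|x\|\ge n^{-1/4}$, then (10) gives $q\le C\ell n^{-1/4}\le C/\ell$. Suppose instead that $\|x\|<n^{-1/4}$. Let $j$ be the first hitting time as above, and take $n^{1/4}\le i\le n^{1/2}$. For small $\varepsilon$, the ball of radius $R$ about $ix-Z_j$ lies within distance $2\sqrt i$ of the origin. By (5), $\|Z_{j+i}\|\le R$ with conditional probability at least $cR^2/i$. Summing over $i$ gives $cqR^2\log n\le G(R)\le CR^2$. This proves (9).

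Finally, a time $m\in(2n,4n]$ can satisfy $m\le\tau$ only if $\tau>n$. Condition on the first $n$ observations and apply (9) with $y=S_n-nx$. These times contribute at most $Cn\,\mathbb P(\tau>n)/W(\varepsilon)$ to the probability in the lemma. Sum over $n=1,2,4,\ldots$ and use $\sum_{j\ge0}2^j\mathbb P(\tau>2^j)\le2\mathbb E\tau$. The times $m=1,2$ contribute at most $C\varepsilon^d\le C/W(\varepsilon)$. □

The upper bounds use the following procedure, whose only control is the sample size.

> **Aim$(z,\varepsilon)$.** Let $n=n(\varepsilon)$. At the current iterate $\theta_k$, stop at the first $m\in(n,2n]$ for which $\|\theta_k-\tilde h_m(\theta_k)/\beta-z\|\le\varepsilon$, and declare success. If there is no such $m$, stop at $2n$. In either case take the (SCSR) step. Repeat until success.

Put $J(\varepsilon)=W(\varepsilon)/n(\varepsilon)$. For $\varepsilon\le1$, the definitions give

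$$J(\varepsilon)\ge c,\qquad n(\varepsilon)\varepsilon^2\le2,\qquad J(\varepsilon)/n(\varepsilon)\le C\sqrt\varepsilon.\tag{13}$$

By Wald's identity, each iteration of Aim satisfies $\mathbb E[\|\zeta_k\|^2\mid\mathscr F_k]\le2\sigma^2/n$.

**Lemma 3.2** Under Assumptions 2.1 and 2.2 there are $\varepsilon_0\in(0,1]$ and $C$ with the following property. Let $\varepsilon\le\varepsilon_0$, $n=n(\varepsilon)$ and $\|z-\theta^*\|\le3/\sqrt n$. The number $\nu$ of iterations used by Aim$(z,\varepsilon)$, started at $\theta$, satisfies

$$\mathbb E\nu\le C\big[J(\varepsilon)+\log(1+n\|\theta-\theta^*\|^2)\big].$$

*Proof.* Put $v=n\|\theta-\theta^*\|^2$ and $\Phi(\theta)=\log(1+v)$. Let $\theta'=\theta-\tilde h_{2n}(\theta)/\beta$ be the point that would result from using all $2n$ observations. By (2) and Jensen's inequality, $\mathbb E\Phi(\theta')\le\log(1+C+\rho^2v)$. Hence there is a constant $A$ such that

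$$\mathbb E\Phi(\theta')\le\Phi(\theta)-c+C\,\mathbf 1\{v\le A^2\}.\tag{14}$$

We claim that an iteration started with $v\le A^2$ succeeds with probability at least $c/J(\varepsilon)$. Set $x=\beta(\theta-z)-h(\theta)$ and $R=\beta n\varepsilon$. Then $\|x\|\le C/\sqrt n$ and $R\le C\sqrt n$. Success occurs whenever

$$V:=\#\{m\in(n,2n]:\|S_m-mx\|\le R\}>0.$$

If $\varepsilon_0$ is small, (5) shows that each $m$ is counted with probability at least $cR^dn^{-d/2}$. For $d\ge4$ this is bounded below, and the claim follows. For $d\le3$, the Markov property and (5) give

$$\mathbb EV^2\le\mathbb EV\Big(1+CR^d\sum_{i=1}^ni^{-d/2}\Big)\le C\,\mathbb EV.$$

Here we used that $R\sqrt n$, $R^2\log n$ and $R^3$ are bounded for $d=1,2,3$, respectively. Therefore

$$\mathbb P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2\ge c\,n^{1+d/2}\varepsilon^d\ge c/J(\varepsilon),$$

which proves the claim.

Let $\theta^{(j)}$ be the point from which the $j$th attempt starts. On failure the next iterate is $\theta'$, and $\Phi\ge0$. So (14) and the claim imply

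$$\mathbb E[\Phi(\theta^{(j+1)});\nu>j]\le\mathbb E[\Phi(\theta^{(j)});\nu\ge j]-c\,\mathbb P(\nu\ge j)+CJ(\varepsilon)\,\mathbb P(\nu=j).$$

Summing over $j$ gives $c\,\mathbb E\nu\le\Phi(\theta)+CJ(\varepsilon)$. □

*Proof of Theorem 1(i).* Let $x=\beta(\theta_k-\theta^*)-h(\theta_k)$, which is $\mathscr F_k$-measurable. Then $\theta_{k+1}-\theta^*=(x-\zeta_k)/\beta$. On $\{\Gamma_{k-1}<t\}$, apply Lemma 3.1 conditionally on $\mathscr F_k$, with tolerance $\beta\varepsilon$ and $\tau=\min\{M_k,t-\Gamma_{k-1}\}$. Since $W(\beta\varepsilon)\ge cW(\varepsilon)$,

$$\mathbb P(\Gamma_k\le t,\ \|\theta_{k+1}-\theta^*\|\le\varepsilon)\le\frac{C_*}{W(\varepsilon)}\,\mathbb E\big[\min\{\Gamma_k,t\}-\min\{\Gamma_{k-1},t\}\big].$$

The sum over $k$ telescopes to (7). Markov's inequality gives $\mathbb P(T_\varepsilon\le t)\le C_*t/W(\varepsilon)$, and the other two statements follow. □

*Proof of Theorem 1(ii).* Run Aim$(\theta^*,\varepsilon_j)$ successively for $\varepsilon_j=2^{-j}\varepsilon_0$, $j\ge0$. Stage $j\ge1$ starts within $2\varepsilon_j$ of $\theta^*$. By Lemma 3.2 and (13), it uses at most $CJ(\varepsilon_j)$ iterations and $CW(\varepsilon_j)$ observations in expectation. Stage $0$ has finite expected cost.

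Since $2^{2/3}\le W(\varepsilon_{j+1})/W(\varepsilon_j)\le C$, summing over stages gives $\mathbb ET_\varepsilon=O(W(\varepsilon))$. Also $\sum_k\mathbb E\|\zeta_k\|^2\le C\sum_jJ(\varepsilon_j)/n(\varepsilon_j)<\infty$, so (4) gives convergence. □

**Remark 2** Part (i) uses no property of $h$. Its proof covers any update $\theta_{k+1}=v_k-A_k\tilde h_{M_k}(\theta_k)$ in which $v_k$ and $A_k$ are $\mathscr F_k$-measurable and $\|A_ku\|\ge\|u\|/\beta$ for all $u$. This includes momentum, and Newton-type steps with bounded Hessian estimates built from earlier data.

If $M_k$ is fixed before its sample is drawn, (5) bounds the probability of landing within $\varepsilon$ by $\min\{1,C(\varepsilon\sqrt{M_k})^d\}$. For $d\ge2$ this is at most $CM_k\varepsilon^2$, which restores the canonical bound. The gains for $d=2,3$ therefore require stopping within the sample, even when the root is known.

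**Remark 3** For $d=1$ the canonical rate can be beaten along the entire sequence of iterates. Take standard normal noise and $r\in(\rho,1)$. In iteration $k$, stop as soon as $|S_m/m|\le\varepsilon:=r^k$. Then $|\theta_k-\theta^*|=O(r^k)$.

Embed $S$ in a Brownian motion. By the arcsine law, it has a zero in $[\varepsilon^{-5/4},\varepsilon^{-3/2}]$ except with probability $O(\varepsilon^{1/8})$. At the integer $m$ following the first such zero, $|S_m|\le\varepsilon^{-1/4}\le m\varepsilon$ except with probability at most $\varepsilon^{1/2}$. The Borel–Cantelli lemma gives $\Gamma_k=O(r^{-3k/2})$ a.s. Hence $\Gamma_k|\theta_{k+1}-\theta^*|^2\to0$ a.s.

The rule of Theorem 1(ii) aims at the unknown root. When $d\le3$, aiming costs so much less than estimating that we can aim at an estimate instead.

Say that the noise has *sharp symmetric edges* if there are $c,u_0>0$ such that the following holds at every $\theta$. Each coordinate of $\xi$ is confined to an interval $[-b,b]$, and for $0<u\le u_0$ it falls within $u$ of each endpoint with probability at least $cu$. The unknown number $b$ may depend on $\theta$ and on the coordinate.

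**Theorem 2** Let Assumptions 2.1–2.3 hold, and put $\kappa=\min\{1,2/d\}$.

(i) If $d\le3$, there is a data-driven rule that is first-order optimal and has $\theta_k\to\theta^*$ a.s.

(ii) If $d\le3$ and $\kappa'<\kappa$, there is a data-driven rule with $\theta_k\to\theta^*$ a.s. such that $\theta(t)-\theta^*=O_p(t^{-\kappa'})$ whenever the noise has sharp symmetric edges.

(iii) If $d\ge4$, no sampling rule is first-order optimal.

By (8), the exponent $\kappa$ in (ii) cannot be increased for $d=2,3$.

The rules for (i) and (ii) share one scheme. Fix an integer $p\ge7$, and set $\varepsilon_i=i^{-2p\kappa}$ and $z_1=\theta_1$. In round $i=1,2,\ldots$, a call of Aim with tolerance $\varepsilon$ is abandoned after $\lceil i^{3/2}J(\varepsilon)\rceil$ iterations. Each round has four steps.

1. *Pilot.* Make $\lceil\sqrt i\rceil$ iterations with sample size $i^{2p+2}$. Call the resulting iterate $y_i$.
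2. *Slope.* For each coordinate vector $e_l$, run Aim$(y_i+i^{-p/2}e_l,\,i^{-p})$ and then make one iteration with sample size $i^{2p+2}$. Let column $l$ of $\hat H_i$ be $i^{p/2}$ times that sample mean. If $\hat H_i$ is singular, replace it by the identity.
3. *Move.* Run Aim$(z_i,\varepsilon_i)$ if $\|z_i-y_i\|\le2i^{-p}$, and Aim$(y_i,\varepsilon_i)$ otherwise. Call the resulting iterate $x_i$.
4. *Hold.* Independently draw an integer $L_i$ uniformly from $(i^{2p+3},2i^{2p+3}]$. Make one iteration with sample size $L_i$. From this sample form an estimate $g_i$ of $h(x_i)$, and put $u_i=x_i-\hat H_i^{-1}g_i$.

For (i), $g_i$ is the sample mean and $z_{i+1}=\sum_{j\le i}L_ju_j/\sum_{j\le i}L_j$. For (ii), $g_i$ is the coordinatewise midrange and $z_{i+1}=u_i$. Corrections by an estimated slope are classical (Venter 1967; Lai and Robbins 1979). Here they only determine when to stop sampling, and every move is an (SCSR) step.

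**Lemma 3.3** Let $d\le3$ and let Assumptions 2.1–2.3 hold. Both rules have the following properties.

(a) $\theta_k\to\theta^*$ a.s.

(b) Almost surely, for all large $i$: every call of Aim succeeds; $\|y_i-\theta^*\|\le i^{-p}$; $\|x_i-\theta^*\|\le4i^{-p}$; the sample mean in step 4 has error at most $i^{-p}$; and $\hat H_i=H+O(i^{-p/2})$. Consequently,

$$u_i-\theta^*=-\hat H_i^{-1}\big(g_i-h(x_i)\big)+O\big(i^{-p/2}\|x_i-\theta^*\|\big).\tag{15}$$

(c) Put $s=t^{1/(2p+4)}$. The round $I(t)$ in progress at time $t$ satisfies $cs\le I(t)\le Cs$. Steps 1–3 use at most $Cts^{-1/2}$ of the first $t$ observations. With probability tending to one, time $t$ falls in step 4, so that $\theta(t)=x_{I(t)}$.

*Proof.* (a) All tolerances in round $i$ are at most $i^{-p}$. By (13), the round contributes at most $C(i^{1/2-2p-2}+i^{3/2-p/2})$ to $\sum_k\mathbb E\|\zeta_k\|^2$. This is summable. By (4) the iterates converge, and $D=\sup_k\|\theta_k-\theta^*\|$ has a finite second moment.

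(b) Sample means of fixed size are conditionally unbiased, so (2) gives

$$\mathbb E\|y_i-\theta^*\|^2\le\rho^{2\sqrt i}\,\mathbb ED^2+Ci^{-2p-2}\le Ci^{-2p-2}.$$

Thus $\|y_i-\theta^*\|>i^{-p}$ with probability $O(i^{-2})$. By Chebyshev's inequality, the same bound holds for the probability that the sample mean of step 4, or one used in $\hat H_i$, has error above $i^{-p}$.

For $d\le3$ we have $n(i^{-p})\le i^p$ and $n(\varepsilon_i)\le i^{2p}$. On the event $\|y_i-\theta^*\|\le i^{-p}$, the targets in step 2 are within $2i^{-p/2}$ of $\theta^*$, and the target in step 3 is within $3i^{-p}$. Lemma 3.2 therefore applies for large $i$. By Markov's inequality, the probability that this event occurs and a given call is abandoned is at most

$$C\,\frac{J+\mathbb E\log(1+i^{2p}D^2)}{i^{3/2}J}\le Ci^{-3/2}\log i,$$

where $J$ is evaluated at the tolerance of that call. The Borel–Cantelli lemma gives the first four assertions.

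Column $l$ of $\hat H_i$ is then computed at a point $\theta^*+i^{-p/2}e_l+O(i^{-p})$. By Assumption 2.3, the sample mean there equals $i^{-p/2}He_l+O(i^{-p})$. This proves the bound on $\hat H_i$. Substituting the expansion of $h(x_i)$ into the definition of $u_i$ gives (15).

(c) A call of Aim uses at most $Ci^{3/2}W(\varepsilon_i)\le Ci^{2p+2}$ observations. Steps 1–3 of round $i$ therefore use at most $Ci^{2p+5/2}$, while step 4 uses between $i^{2p+3}$ and $2i^{2p+3}$. Summing over rounds gives the first two assertions.

Suppose that $t$ is large and falls in steps 1–3. Then the preceding hold belongs to a round $i\ge cs$. It began in $[t-Cs^{2p+3},t]$ and ended in $[t-Cs^{2p+5/2},t]$. At most $C$ holds with $i\ge cs$ begin in the first interval. Given the past at its start, each ends in the second interval with probability at most $Cs^{-1/2}$, because its length is uniform. The total probability is $O(s^{-1/2})$. □

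*Proof of Theorem 2(i).* Let $\Lambda_i=\sum_{j<i}L_j$, which has order $i^{2p+4}$. Let $Q_i$ be the sum of the noise terms in the holds before round $i$. By Lemma 3.3(b),

$$u_j-\theta^*=-H^{-1}\big(g_j-h(x_j)\big)+O(j^{-3p/2})\quad\text{a.s.}$$

Averaging with weights $L_j$ gives

$$z_i-\theta^*=-H^{-1}Q_i/\Lambda_i+O(i^{-3p/2})\quad\text{a.s.}$$

Since $\mathbb E\|Q_i\|^2\le Ci^{2p+4}$, Chebyshev's inequality and the Borel–Cantelli lemma give $\|Q_i\|/\Lambda_i\le i^{-p-1}$ eventually. Thus $\|z_i-y_i\|\le2i^{-p}$ eventually, and step 3 brings $x_i$ within $\varepsilon_i\le i^{-4p/3}$ of $z_i$. Because $4p/3>p+2$,

$$x_i-\theta^*=-H^{-1}Q_i/\Lambda_i+o(i^{-p-2})\quad\text{a.s.}$$

Take $i=I(t)$. By Lemma 3.3(c), the remainder is $o(t^{-1/2})$, we have $\Lambda_{I(t)}/t\to1$, and $\theta(t)=x_{I(t)}$ with probability tending to one.

It remains to show that $\Xi_t-Q_{I(t)}=o_p(\sqrt t)$. This difference has two parts. The noise drawn in steps 1–3 up to time $t$ is a martingale with second moment $o(t)$, since the step to which an observation belongs is known before it is drawn. The noise in the current hold has norm at most $\max\|\Xi_t-\Xi_r\|$ over $t-Cs^{2p+3}\le r\le t$. This is $o_p(\sqrt t)$ by Doob's inequality. Expansion (3) follows. □

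*Proof of Theorem 2(ii).* Let $u=i^{-2p-2}$, with $i$ large. In each coordinate, the midrange has error at most $u$ if both extreme noise values are within $u$ of their endpoints. This fails in some coordinate with probability at most $2d\exp(-cu\,i^{2p+3})=2de^{-ci}$. By (15), almost surely for large $i$,

$$\|z_{i+1}-\theta^*\|\le Ci^{-p/2}\|x_i-\theta^*\|+Ci^{-2p-2}.$$

The right side is $o(i^{-p})$, so step 3 of the next round aims at $z_{i+1}$ and succeeds. The ratios $r_i=\|x_i-\theta^*\|/\varepsilon_i$ therefore satisfy $r_{i+1}\le C+r_i/2$ eventually, and so they are bounded a.s. Lemma 3.3(c) now gives $\theta(t)-\theta^*=O_p(t^{-\kappa p/(p+2)})$. Choose $p$ so that $\kappa p/(p+2)\ge\kappa'$. □

*Proof of Theorem 2(iii).* Suppose that (3) holds. Fix an integer $r\ge1$ and put $s_j=1+j/r$ for $0\le j\le r$. As $T\to\infty$ through multiples of $r$, the vectors $\sqrt T(\theta(s_jT)-\theta^*)$ converge jointly in law to $-H^{-1}B(s_j)/s_j$.

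These limits are a.s. distinct. Each has norm below $A$ with probability at least $1/2$, for a constant $A$ that does not depend on $r$. Distinct values come from distinct iterates, so (7) gives

$$\frac{r+1}2\le1+\liminf_T\mathbb EN(2T,A/\sqrt T)\le1+2C_*A^2.$$

This is false for large $r$. □

For $d\ge4$, inequality (7) permits only a bounded expected number of iterates within $A/\sqrt t$ of the root by time $t$. An efficient rule must therefore keep each good iterate for a long time, yet release it in time to improve on it. The next theorem uses this to answer the second question. Call a rule *memoryless* if every iteration applies the same stopping time to its own observations $Y_1,Y_2,\ldots$. The Pasupathy–Schmeiser rule is memoryless for any choice of $(a_m)$.

**Theorem 3** Let $d\ge4$ and let Assumptions 2.1 and 2.2 hold.

(i) Suppose that a rule is efficient. Let $U$ be uniform on $\{T+1,\ldots,2T\}$ and independent of the run. As $T\to\infty$, the quantities $M(U)/T$ and $T\|h(\theta(U))\|^2$ are bounded away from zero and infinity in probability. Hence so is $M(U)\|h(\theta(U))\|^2$.

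For the remaining parts, let the noise be $\mathcal N(0,\Sigma)$ at every $\theta$, with $\Sigma$ nonsingular.

(ii) No memoryless rule is efficient.

(iii) In (1), let $\gamma_k\ge1$ be deterministic and nondecreasing. Let $a_{k,m}>0$ be deterministic and nondecreasing in each index. If (1) is efficient, then $\sup a_{k,m}<\infty$ and $\gamma_k\ge cq^k$ for some $c>0$, some $q>1$ and all $k$.

*Proof.* (i) Fix $\delta>0$, and take $T$ large throughout. By efficiency there is an $A$ with $\mathbb P(\|\theta(t)-\theta^*\|>A/\sqrt t)\le\delta$ for all $t\ge T$. By (8) there is an $A_0>0$ with $\mathbb P(\|\theta(U)-\theta^*\|\le A_0/\sqrt T)\le\delta$. Choose an integer $b_2>\max\{2,A^2/A_0^2\}$. With probability at least $1-3\delta$,

$$\|\theta(b_2T)-\theta^*\|<A_0/\sqrt T<\|\theta(U)-\theta^*\|\le A/\sqrt T.\tag{16}$$

On this event the iteration in progress at time $U$ ends by time $b_2T$, so $M(U)\le b_2T$.

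Let $\mathcal K_T$ be the set of $k$ with $\Gamma_{k-1}\le2T$ and $\|\theta_k-\theta^*\|\le A/\sqrt T$. By (7), $\mathbb E|\mathcal K_T|\le1+2C_*A^2$. The probability that $U$ falls in an iteration $k\in\mathcal K_T$ with $M_k\le b_1T$ is at most $b_1\mathbb E|\mathcal K_T|$. Choose $b_1>0$ to make this at most $\delta$.

With probability at least $1-4\delta$, both (16) and $b_1T<M(U)\le b_2T$ now hold. Part (i) follows, since $l_0\|\theta-\theta^*\|\le\|h(\theta)\|\le l_1\|\theta-\theta^*\|$.

(ii) Consider, more generally, an efficient rule whose $k$th iteration applies a fixed stopping time $\tau_k$ to its own observations. Write $P_\mu$ for the law of i.i.d. $\mathcal N(\mu,\Sigma)$ observations. Take $\delta=1/8$ above. Since $\{k\in\mathcal K_T\}\in\mathscr F_k$,

$$\frac12\le\mathbb E\sum_{k\in\mathcal K_T}P_{h(\theta_k)}(b_1T<\tau_k\le b_2T).$$

Let $E$ be an event determined by the first $b_2T$ observations, and let $\|\mu\|\le l_1A/\sqrt T$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

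$$P_\mu(E)\le P_0(E)^{1/2}\exp\big(b_2T\mu^T\Sigma^{-1}\mu/2\big)\le CP_0(E)^{1/2}.$$

Since $\mathbb E|\mathcal K_T|$ is bounded, for every large $T$ there is a deterministic index $k(T)$ with

$$\mathbb P(k(T)\in\mathcal K_T)>0,\qquad P_0(b_1T<\tau_{k(T)}\le b_2T)\ge c.\tag{17}$$

For any one stopping time $\tau$, however, $P_0(b_1T<\tau<\infty)\to0$. This contradicts (17) if all $\tau_k$ coincide, which proves (ii). In general it shows that $k(T)\to\infty$.

(iii) Under $P_0$, the maximum of $\sqrt m\|\tilde h_m\|/\hat\sigma_m$ over $b_1T<m\le b_2T$ is $O_p(1)$, by Doob's inequality and the strong law. If $a_{k,m}$ were unbounded, monotonicity would give $a_{k(T),m}\to\infty$ uniformly on that range. This contradicts (17). Hence $\bar a=\sup a_{k,m}<\infty$.

Suppose that $\gamma_{k(T)}/T\to0$ along a subsequence, and fix $\eta\in(0,b_1)$. Along this subsequence, the event $\tau_{k(T)}>b_1T$ eventually requires $\|S_m\|\le\bar a\hat\sigma_m\sqrt m$ for all $m\in[\eta T,b_1T]$. By Donsker's theorem and the strong law, its probability has limit superior at most

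$$\mathbb P\big(\|B(s)\|^2\le2\bar a^2s\operatorname{tr}\Sigma\ \text{ for all }s\in[\eta,b_1]\big).$$

This tends to zero as $\eta\to0$, by the law of the iterated logarithm at the origin. Again (17) is contradicted. So $\gamma_{k(T)}\ge cT$ for all large $T$.

Put $\bar\gamma_j=\gamma_1+\cdots+\gamma_j$. The first part of (17) forces $\bar\gamma_{k(T)-1}\le2T$. For large $j$, take $T=\lceil\bar\gamma_j/2\rceil-1$. Then $2T<\bar\gamma_j$, so $k(T)\le j$ and

$$\gamma_j\ge\gamma_{k(T)}\ge c\,\bar\gamma_j.$$

It follows that $\bar\gamma_j\ge(1+c)\bar\gamma_{j-1}$ for large $j$. Both $\bar\gamma_j$ and $\gamma_j$ therefore grow at least geometrically. □

A geometric floor is in turn too fast for a slowly contracting recursion. This gives the following consequence.

**Corollary 4** Let $d\ge4$ and let the noise be $\mathcal N(0,\Sigma)$, with $\Sigma$ nonsingular. No rule (1) with parameters as in Theorem 3(iii) is efficient for all the functions $h(\theta)=\lambda\theta$, $0<\lambda<\beta$, and all initial points.

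*Proof.* Such a rule would have $\gamma_k\ge cq^k$ with $q>1$. Choose $\lambda$ so that $r=1-\lambda/\beta\in(q^{-1/2},1)$. Then

$$\theta_{k+1}=r^k\Big(\theta_1-\frac1\beta\sum_{j\le k}r^{-j}\zeta_j\Big).$$

Doob's inequality for the reverse martingale $S_m/m$ gives $\mathbb E\|\zeta_j\|\le2\sigma/\sqrt{\gamma_j}$. Hence $\sum_jr^{-j}\mathbb E\|\zeta_j\|$ is bounded uniformly in $\theta_1$. For large $\|\theta_1\|$, with probability at least $1/2$ we have $\|\theta_{k+1}\|\ge r^k$ for all $k$.

For large $t$, at most $\log_q(t/c)$ iterations are complete at time $t$. On the event above, $\|\theta(t)\|\ge(t/c)^{\log r/\log q}$. The exponent exceeds $-1/2$, so the rule is not efficient. □

**Remark 4** Under Gaussian noise, a memoryless rule also fails to give $\theta_k\to\theta^*$ in probability, in every dimension. The laws $P_\mu$ are equivalent on finitely many observations, so $P_0(\tau=m,\|\tilde h_m\|>\delta)>0$ for some $m$ and $\delta>0$. This probability stays bounded below for $\mu$ near zero, and hence the steps cannot vanish. Jastrzębski (2026, Proposition 1) uses the same observation. It does not imply Theorem 3(ii), because poor iterates could occupy a vanishing share of the effort.

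## 4 CONCLUDING REMARKS

For contractive recursions whose noise has bounded density and third moment, the power of sequential sampling changes at dimension four. From that dimension on, the canonical rate is a barrier at each individual problem, even for a rule that knows the solution. Below it, stopping can steer the iterate at less cost than estimation requires.

The rules of Theorem 2 establish what sample-size control can achieve. We make no claim about their finite-time performance, and a user free to leave (SCSR) could report their targets directly. The practical message comes from Theorem 3. With Gaussian noise and $d\ge4$, a polynomial floor does not make the relative-width test efficient, and a geometric floor brings back the tuning that the test was meant to remove.

Theorem 3(ii) and (iii) do not cover rules that carry the previous sample size forward. We also have not determined when (1) is efficient for $d\le3$, or the optimal effort for discrete noise.
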